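# Counting the Bottlenecks of Harmonic-Concave and Quasi-Concave Densities in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrasekaran, Deshpande and Vempala showed that a $1/(n-1)$-harmonic-concave density on a convex body in $\mathbb R^n$ has no sparse cut, and that every weaker harmonic-concavity condition allows one. We ask how many disjoint sparse sets a weaker condition allows, and answer this up to an additive constant in each fixed dimension. Let $0\le\beta\le n-1$, let $f^{-1/\beta}$ be convex (for $\beta=0$, let $f$ be quasi-concave), and let $\sup f/\inf f\le R$. The largest possible number of disjoint sets whose expansion is below a small fixed multiple of the inverse diameter is
$$\sum_{\beta+1<m\le n}\frac{\log\log R}{\log\frac{m-\beta}{m-\beta-1}}+O(1).$$
We prove the corresponding formula in every $L^p$, $1\le p<\infty$. For $p=2$ it counts the small eigenvalues of the Langevin diffusion, and the limiting exponent moves from $n-1$ to $n-2$. For $\beta>n-2$ there is a spectral gap, and at $\beta=n-2$ the largest possible count is $\log^*R+O(1)$. The constants in these counts depend on $n$, $\beta$ and $p$. We show that for quasi-concave densities they cannot all be polynomial in $n$.

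## 1 Introduction

A local random walk samples a density quickly only if no set of moderate measure has a small boundary. For a function $f$ on a convex body $K\subset\mathbb R^n$ of diameter $D$, let $\pi_f$ be the probability measure with density proportional to $f$. Chandrasekaran, Deshpande and Vempala found the weakest harmonic-concavity condition that excludes such sets.

**Theorem 1** [CDV]. *If $f^{-1/(n-1)}$ is convex, then for every measurable partition $S_1,S_2,S_3$ of $K$,*
$$\pi_f(S_3)\ge \frac{d(S_1,S_2)}{D}\min\{\pi_f(S_1),\pi_f(S_2)\}.$$

They also showed that $n-1$ cannot be replaced by a smaller number. Their example lives on a cone and has a single bad cut. This leaves open how much structure survives past the limit. Can the density split into many poorly connected pieces, and how does their number grow as the condition is relaxed?

In this paper we determine that number. It is doubly logarithmic in the range of the density, and its leading coefficient gains one term each time the exponent passes an integer.

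### 1.1 From harmonic-concave to quasi-concave

For $\beta>0$, let $\mathcal F_\beta$ be the class of upper semicontinuous functions $f:K\to(0,\infty)$ for which $f^{-1/\beta}$ is convex. These are the $(1/\beta)$-harmonic-concave functions. Let $\mathcal F_0$ be the corresponding class of quasi-concave functions, whose sets $\{f\ge t\}$ are convex. The classes grow as $\beta$ decreases. The *contrast* of $f$ is $\sup f/\inf f$.

For $\beta>0$, a function in $\mathcal F_\beta$ satisfies the curvature-dimension condition $CD(0,N)$ with $N=n-\beta$. Under this condition Milman [Mil] proved isoperimetric inequalities for $N<1$, and noted that they break down for $N\in[1,n)$. Calderon [Cal] found the sharp Poincaré constants for $N\le0$. We work in the remaining range $N\ge1$. There a unimodal density can have entropic barriers, as studied in [BMNW]. Poincaré inequalities that do not depend on the contrast are known for quasi-monotone weights [PS], but their constants depend on the geometry of the regions on which the weight is constant.

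### 1.2 Bottlenecks

Norms are taken in $L^p(\pi_f)$. Let $b_p(f,\epsilon)$ be the largest number of Lipschitz functions $g_i$ on $K$ such that the sets $\{g_i\neq0\}$ are disjoint and
$$D\,\|\nabla g_i\|_p<\epsilon\,\|g_i\|_p .$$
For $p=1$ this is a form of multi-way isoperimetry [LOT]. For $p=2$ it measures the number of slow modes of the Langevin diffusion. That number controls, for instance, how many data points suffice to initialize the diffusion [KLV].

The best earlier bound we know comes from mixtures. Up to a constant factor, a quasi-concave function of contrast $R$ is a mixture of $O(\log R)$ uniform densities on convex sets. The argument of Ge, Lee and Risteski [GLR, Lemma 6.1] then gives $O(\log R)$ bottlenecks.

### 1.3 Our results

Fix $n\ge2$, $0\le\beta\le n-1$ and $1\le p<\infty$. Logarithms are natural, and $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most $1$. With $m$ running over the integers, put
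$$\gamma=\sum_{\beta+p<m\le n}\frac1{\log\frac{m-\beta}{m-\beta-p}},\qquad \mathcal N(R)=\gamma\log\log R+\kappa\log^*R .$$
Here $\kappa=1$ if $p>1$ and $\beta+p$ is an integer not exceeding $n$, and $\kappa=0$ otherwise.

Our first result is a Poincaré inequality with few exceptions.

**Theorem 2.** *There is $C=C(n,\beta,p)$ with the following property. If $f\in\mathcal F_\beta$ has contrast at most $R$, where $R\ge3$, then*
$$\|g\|_p\le CD\,\|\nabla g\|_p$$
*for all $g$ in a subspace of the Lipschitz functions of codimension at most $\mathcal N(R)+C$. In particular, $b_p(f,1/C)\le\mathcal N(R)+C$.*

Next, we show that both terms of $\mathcal N(R)$ are needed, with exactly these coefficients.

**Theorem 3.** *For every $\epsilon>0$ there is $C'=C'(n,\beta,p,\epsilon)$ such that, for every $R\ge3$, some $f\in\mathcal F_\beta$ on $[0,1]^n$ with contrast at most $R$ has $b_p(f,\epsilon)\ge\mathcal N(R)-C'$.*

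For $p=1$ the same bounds apply to the number of disjoint sets with $\pi_f(\partial S)<(\epsilon/D)\pi_f(S)$. For $p=2$ they apply to the number of Neumann eigenvalues of $-f^{-1}\operatorname{div}(f\nabla)$ below $\epsilon^2/D^2$. The table lists the largest possible counts up to an additive constant, for fixed $n,\beta$ and small fixed $\epsilon$.

| Nature of $f$ | Disjoint sparse sets | Small eigenvalues |
|---|---|---|
| $\beta=n-1$ | $1$ | $1$ |
| $\beta=n-1-\eta$, $0<\eta<1$ | $\dfrac{\log\log R}{\log(1+1/\eta)}$ | $1$ |
| $\beta=n-2$ | $\dfrac{\log\log R}{\log2}$ | $\log^*R$ |
| Quasi-concave | $\displaystyle\sum_{m=2}^n\frac{\log\log R}{\log\frac m{m-1}}$ | $\displaystyle\sum_{m=3}^n\frac{\log\log R}{\log\frac m{m-2}}+\log^*R$ |

In the second row the number of sparse sets is unbounded, yet the diffusion has a spectral gap. This part of the picture holds with a dimension-free constant.

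**Theorem 4.** *If $f\in\mathcal F_{n-1-\eta}$ with $0\le\eta<1$, then every Lipschitz $g$ satisfies*
$$\operatorname{Var}_{\pi_f}(g)\le\frac{D^2}{2(1-\eta)}\|\nabla g\|_2^2 .$$

In general, however, the constant in Theorem 2 must be exponentially large in $n$.

**Theorem 5.** *There is an absolute $c>0$ such that, for all large even $n$ and all integers $2\le J\le e^{cn}$, some quasi-concave $f$ with contrast at most $e^{Jn}$ has $b_1(f,e^{-cn})\ge J$.*

The terms of $\gamma$ have a geometric meaning. Near the tip of an $m$-dimensional cone, the density $|x|^{-\beta}$ behaves like Lebesgue measure in dimension $N=m-\beta$. A neck at distance $t'$ from the tip then has $p$-capacity of order $(t')^{N-p}$, while the part within distance $t$ has mass of order $t^N$. So each new bottleneck multiplies $\log(1/t)$ by $N/(N-p)$. Cones of different dimensions can be nested, and their counts add.

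Most of the work goes into showing that no other chain of convex level sets does better. The difficulty is that level sets may be very eccentric, may rotate, and may sit in one another's corners. We handle this with a matrix inequality that compares two nested ellipsoids using only the lengths of their axes.

## 2 Preliminaries

We write $|A|$ for volume, $\langle g\rangle_A$ for the unweighted average of $g$ over $A$, and $\mathbb B$ for the unit ball. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n,\beta,p$.

Let $S^r$ be the open $r$-neighbourhood of $S$, and let $\pi_f(\partial S)=\liminf_{r\to0}\pi_f(S^r\setminus S)/r$. Theorem 2 bounds the dimension of any space of Lipschitz functions whose nonzero members satisfy $CD\|\nabla g\|_p<\|g\|_p$. For $\epsilon\le1/C$, the functions in the definition of $b_p$ span such a space. For $p=1$, so do the functions $(1-d(\cdot,S_i)/r_i)_+$, where the $S_i$ are disjoint sparse sets and the $r_i$ are suitably small. Conversely, by the coarea inequality, each $|g_i|$ in the definition of $b_1$ has a sparse superlevel set. These facts and the min-max principle justify the two interpretations in the table.

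For a convex body $A$, let $r_i(A)$ be the largest radius of an $i$-dimensional ball contained in $A$. These numbers are nonincreasing in $i$ and monotone under inclusion. For an ellipsoid they are the semi-axes. If $E$ is the John ellipsoid of $A$, then John's theorem gives
$$r_i(E)\le r_i(A)\le n\,r_i(E),\qquad c\prod_ir_i(A)\le|A|\le C\prod_ir_i(A).\tag{1}$$

**Lemma 6.** *Let $A,A'\subset\mathbb R^n$ be convex bodies and let $g$ be Lipschitz.*

*(a) $\langle|g-\langle g\rangle_A|^p\rangle_A\le 2^n\operatorname{diam}(A)^p\,\langle|\nabla g|^p\rangle_A$ for every $p\ge1$.*

*(b) The sum of independent uniform points of $A$ and $A'$ has density at most $4^n/|A+A'|$.*

*(c) If $h\in\mathcal F_{m-1}$ is defined on a convex body of diameter $d$ in $\mathbb R^m$, $m\ge1$, and $\bar g$ is the $\pi_h$-mean of $g$, then $\int|g-\bar g|h\le2d\int|\nabla g|h$.*

*Proof.* Part (a) is the classical Poincaré inequality for convex sets.

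Part (b) is a weak form of an inequality of Rogers and Shephard [RS]. By Brunn–Minkowski, the $n$th root of the density is concave on $A+A'$. So the density is at least $2^{-n}$ times its maximum on a half-size copy of $A+A'$.

For $m\ge2$, part (c) follows from Theorem 1 and the coarea inequality. For $m=1$, Fubini's theorem gives $\int|g-g(t_0)|h\le d\int|g'|h$, where $t_0$ is a mode of $h$. ∎

The next lemma is proved in the Appendix. Its proof is a finite-dimensional use of the exponential Herglotz representation behind the spectral shift operator of Carey and of Gesztesy, Makarov and Naboko (see [GMN]).

**Lemma 7.** *Let $0\prec P\preceq Q$ be symmetric matrices with ordered eigenvalues $\lambda_i(P)$ and $\lambda_i(Q)$, and let $\Sigma=\bigcup_i[\lambda_i(P),\lambda_i(Q)]$. Then for every $z>0$,*
$$Q+zI\preceq\exp\Big(\int_\Sigma\frac{dx}{x+z}\Big)(P+zI).$$

Finally, Theorem 4 uses the following form of the localization lemma.

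**Lemma 8** [KLS, Corollary 2.4]. *Let $\varphi,\psi$ be bounded continuous functions on a bounded open convex set, with $\int\varphi>0$ and $\int\psi=0$. Then there are a segment in this set and an affine function $l\ge0$ on the segment such that $\int\varphi\, l^{n-1}>0$ and $\int\psi\, l^{n-1}=0$.*

## 3 Multi-way isoperimetry

We cut the chain of level sets of $f$ into $\mathcal N(R)+C$ blocks and show that each block costs one linear constraint.

### 3.1 Two nested convex bodies

Let $A\subset B$ be convex bodies of diameter at most $1$. Put $a_i=-\log r_i(B)$ and $a_i'=-\log r_i(A)$. Both sequences are nondecreasing, and $0\le a_i\le a_i'$. Define
$$U=\bigcup_i[a_i,a_i'],\qquad L(\sigma)=|U\cap[0,\sigma]|,\qquad \nu(\tau)=\#\{i:a_i'>\tau\},$$
$$\Gamma(\sigma)=\int_{U\cap[0,\sigma]}(\nu(\tau)-\beta)_+\,d\tau,\qquad G(\sigma)=p\sigma-\Gamma(\sigma).$$
The set $U$ consists of the logarithmic scales crossed by some axis as $B$ shrinks to $A$. Place the origin at the centre of the John ellipsoid $E$ of $A$. The next lemma says that, to bring $B$ close to $E$, we only need to contract at the scales in $U$.

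**Lemma 9.** *For all $\sigma\ge0$, $\ e^{-L(\sigma)}B\subset C(E+e^{-\sigma}\mathbb B)$.*

*Proof.* Let $E'$ be the John ellipsoid of $B$, centred at the origin and dilated by $2n$. Then $E\subset B\subset B-B\subset E'$. Write $E=P^{1/2}\mathbb B$ and $E'=Q^{1/2}\mathbb B$, so that $P\preceq Q$.

Apply Lemma 7 with $z=e^{-2\sigma}$. By (1), the set $\tilde U=\{\tau:e^{-2\tau}\in\Sigma\}$ differs from $U$ by a set of measure at most $C$. Hence
$$\frac12\int_\Sigma\frac{dx}{x+z}=\int_{\tilde U}\frac{d\tau}{1+e^{2(\tau-\sigma)}}\le L(\sigma)+C .$$
It follows that $|Q^{1/2}v|\le Ce^{L(\sigma)}(|P^{1/2}v|+e^{-\sigma}|v|)$ for all $v$. Comparing support functions gives the claim. ∎

For integers $j\ge0$, let
$$W_j=(E+e^{-L(j)}B)\cap e^{-j}\mathbb B,\qquad T_j=\tfrac14(3E+e^{-L(j)}B)\subset B .$$
Let $X$ and $Z_j$ be independent uniform points of $E$ and $W_j$, and put $Y_j=(X+Z_j)/4$. We telescope along these points, as in the usual chaining proofs of Poincaré inequalities [HK].

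**Lemma 10.** *The points $Y_j$ and $(2X+Z_j)/4$ lie in $T_j$ and have densities at most $C/|T_j|$. For every Lipschitz $g$ and every $J\ge0$,*
$$|\langle g\rangle_B-\mathbb Eg(Y_J)|\le C\langle|\nabla g|\rangle_B+C\sum_{j<J}e^{-j}\langle|\nabla g|\rangle_{T_j}.$$

*Proof.* Both points lie in $T_j$ by the definition of $W_j$. By Lemma 9, for a suitable $c\le1$, each $y\in ce^{-L(j)}B$ equals $x+z$ with $x\in E$ and $|z|\le e^{-j}$. Then $z=y-x\in W_j$. Thus $T_j\subset C(E+W_j)$, and Lemma 6(b) gives the density bounds.

Since $|T_0|\ge4^{-n}|B|$, Lemma 6(a) gives $|\langle g\rangle_B-\mathbb Eg(Y_0)|\le C\langle|\nabla g|\rangle_B$.

The function $L$ is nondecreasing and $1$-Lipschitz, so $W_{j+1}\subset W_j\subset eW_{j+1}$. Apply Lemma 6(a) with exponent $1$ to $z\mapsto g((X+z)/4)$ on $W_j$, and average over $X$. This gives
$$|\mathbb Eg(Y_j)-\mathbb Eg(Y_{j+1})|\le Ce^{-j}\,\mathbb E|\nabla g(Y_j)|\le Ce^{-j}\langle|\nabla g|\rangle_{T_j}.$$
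Summing over $j<J$ completes the proof. ∎

### 3.2 Blocks of level sets

Let $f$ be as in Theorem 2. Map the John ellipsoid of $K$ affinely to a ball of radius $1/(2n)$. The inverse map is $nD$-Lipschitz, so it suffices to prove $\|g\|_p\le C\|\nabla g\|_p$ in this position. Now $K$ has diameter at most $1$.

Scale $f$ so that $e\le f\le eR$, and put $K_k=\{f\ge e^k\}$. Then $K_0=K_1=K$. Let $k^*$ be the largest $k$ with $|K_{k+1}|\ge R^{-n}|K|$. By (1),
$$0\le-\log r_i(K_k)\le n\log R+C\qquad(0\le k\le k^*).\tag{2}$$

A *block* is an interval of integers $I=\{k_0,\dots,k_1\}\subset\{0,\dots,k^*\}$. Put $f_I=\min(f,e^{k_1})\mathbf 1_{K_{k_0}}$. This function belongs to $\mathcal F_\beta$ on $K_{k_0}$, and
$$e^{-1}f_I\le\sum_{k\in I}e^k\mathbf 1_{K_k}\le2f_I,\qquad e^{-1}f\le\sum_{k\ge0}e^k\mathbf 1_{K_k}\le2f.\tag{3}$$

For $k\in I$ we apply Section 3.1 with $A=K_{k_1}$ and $B=K_k$, and call the resulting objects $T_{k,j}$ and $G_k$. The ellipsoid $E$ and the function $\nu$ do not depend on $k$, while $U$ shrinks as $k$ grows. Hence $G_k\ge G_{k_0}=:G_I$.

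The next lemma weighs the volume lost in passing from $K_k$ to $T_{k,j}$ against the density gained.

**Lemma 11.** *For every $j\ge0$ and every measurable $\phi\ge0$,*
$$\sum_{k\in I}e^k|K_k|\big(e^{-j}\langle\phi\rangle_{T_{k,j}}\big)^p\le C(1+j)\,e^{-G_I(j)}\int\phi^pf_I .$$

*Proof.* Fix $k\in I$. Let $\delta_i=a_i'-a_i$, $\delta=\max_i\delta_i$ and $u_k=\beta\min(\delta,L(j))$, so that $0\le u_k\le\beta j$. We claim that
$$f_I\ge ce^{k+u_k}\ \text{ on }T_{k,j},\qquad |K_k|\le Ce^{u_k+\Gamma(j)}|T_{k,j}|.\tag{4}$$

For $\beta=0$ the first claim holds because $T_{k,j}\subset K_k$. For $\beta>0$, choose $x_0\in K_{k_1+1}$ and let $\mu=(1-e^{-1/\beta})e^{-(k_1-k)/\beta}$. Convexity of $f^{-1/\beta}$ gives $(1-\mu)x_0+\mu B\subset A$, so $e^{-\delta}\ge\mu$. With $\lambda=e^{-L(j)}/4$ we have $T_{k,j}\subset(1-\lambda)A+\lambda B$. On this set, again by convexity,
$$f_I^{-1/\beta}\le e^{-k_1/\beta}+e^{-L(j)-k/\beta}\le Ce^{-(k+u_k)/\beta}.$$

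For the second claim, note that
$$r_i(T_{k,j})\ge c\max\{r_i(A),\,e^{-L(j)}r_i(B)\}=c\,r_i(B)\,e^{-\min(\delta_i,L(j))}.$$
Moreover,
$$\sum_i\min(\delta_i,L(j))-u_k=\int_0^{\min(\delta,L(j))}\big(\#\{i:\delta_i>t\}-\beta\big)dt\le\int_{U\cap[0,j]}\big(\#\{i:\delta_i>L(\tau)\}-\beta\big)_+d\tau .$$
If $a_i'\le\tau$, then $L(\tau)\ge\delta_i$. So the last count is at most $\nu(\tau)$, and the integral is at most $\Gamma(j)$. With (1), this proves (4).

By Jensen's inequality and (4), the $k$th term in the lemma is at most
$$Ce^{-G_I(j)}e^{k+u_k}\int_{T_{k,j}}\phi^p.$$
An interval of length one contains at most $\beta j+2$ of the numbers $k+u_k$. Together with the first part of (4), this gives $\sum_ke^{k+u_k}\mathbf 1_{T_{k,j}}\le C(1+j)f_I$, and the lemma follows. ∎

We now choose the blocks so that $G_I$ is large. This is where $\gamma$ enters. Put $N_i=n-i+1-\beta$, and let $q$ be the number of indices $1\le i\le n$ with $N_i>p$. For $i\le q$ let $w_i=1/\log\frac{N_i}{N_i-p}$, so that $\gamma=\sum_{i\le q}w_i$. Set $a_0'=0$.

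**Lemma 12.** *The set $\{0,\dots,k^*\}$ can be partitioned into at most $\mathcal N(R)+C$ blocks, each satisfying*
$$G_I(\sigma)\ge3p\log(1+\sigma)-C.\tag{5}$$
*This holds for all $\sigma\ge0$ if $p>1$, and for $0\le\sigma\le a_q'$ if $p=1$.*

*Proof.* Write $\alpha_i(k)=-\log r_i(K_k)$, and define the nondecreasing sequences
$$\Psi(k)=\sum_{i\le q}w_i\log(1+\alpha_i(k)),\qquad \Phi(k)=-\sum_{i\le q}(1+\alpha_i(k))^{-1/2}.$$
Start a new block whenever $\lfloor\Psi+\Phi\rfloor$ changes. If $\kappa=1$, also start one whenever $\log^*(\alpha_{q+1}^{1/3})$ changes. By (2) there are at most $\mathcal N(R)+C$ blocks.

Fix a block and take $A=K_{k_1}$, $B=K_{k_0}$, so that $G=G_I$. The increments over the block satisfy $\Delta\Psi+\Delta\Phi<1$.

*Scales up to $a_q'$.* If $q=0$ there is nothing to prove here. Otherwise let $F(\tau)=\Gamma(\tau)/(1+\tau)$, and for $i\le q$ let
$$H_i(x)=w_i\log\frac{N_i}{N_i-x}\qquad(0\le x\le p).$$
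Each $H_i$ increases from $0$ to $1$. The ratio $H_{i+1}'/H_i'$ is increasing, so $H_{i+1}$ is a convex function of $H_i$. Hence $H_{i+1}\le H_i$.

On $(a_{i-1}',a_i')$ we have $\nu-\beta=N_i$, and every point of $U$ in this interval lies in $[a_i,a_i']$. There $(1+\tau)F'=N_i\mathbf 1_U-F$. So, as long as $F\le p$,
$$\frac{d}{d\tau}H_i(F(\tau))=\frac{w_i}{1+\tau}\cdot\frac{N_i\mathbf 1_U-F}{N_i-F}\le\frac{w_i\,\mathbf 1_{[a_i,a_i']}(\tau)}{1+\tau}.$$
Integrate from $F(0)=0$, using $H_{i+1}\le H_i$ at each point $a_i'$. For $\sigma\in[a'_{i-1},a_i']$, up to the first time that $F=p$, we get
$$H_i(F(\sigma))\le\Delta\Psi<1-\Delta\Phi .$$
Thus $F$ never reaches $p$ on $[0,a_q']$. Since each $H_i$ is Lipschitz, $p-F\ge c\,\Delta\Phi$ on this interval.

If $\sigma\le a_q'$ and $F(\sigma)\ge p/2$, then $nL(\sigma)\ge\Gamma(\sigma)\ge(1+\sigma)/2$, and so
$$\Delta\Phi\ge\frac12\int_{U\cap[0,\sigma]}(1+\tau)^{-3/2}d\tau\ge c(1+\sigma)^{-1/2}.$$
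Whether or not $F(\sigma)\ge p/2$, we conclude that
$$G(\sigma)=(1+\sigma)(p-F(\sigma))-p\ge c\sqrt\sigma-C\qquad(0\le\sigma\le a_q').\tag{6}$$
This implies (5) on $[0,a_q']$.

*Scales beyond $a_q'$, for $p>1$.* Here $\nu-\beta\le n-q-\beta\le p$, and the last inequality is an equality exactly when $\kappa=1$. If $\kappa=0$, then $G'\ge c$, so (6) extends to all $\sigma$.

If $\kappa=1$, let $b=\max(a_q',a_{q+1})$. Beyond $a_q'$ we have $G'\ge0$, and $G'\ge1$ outside $[b,a_{q+1}']$. So (6) extends to $[0,b]$. By the choice of blocks, $(a_{q+1}')^{1/3}\le\exp(a_{q+1}^{1/3})$, which gives $\log(1+a_{q+1}')\le3b^{1/3}+1$. Therefore, for $\sigma\ge b$,
$$G(\sigma)\ge c\sqrt b+(\sigma-a_{q+1}')_+-C\ge3p\log(1+a_{q+1}')+(\sigma-a_{q+1}')_+-C .$$
This implies (5). ∎

### 3.3 One constraint for each block

**Proposition 13.** *For each block $I$ of Lemma 12 there is a linear functional $\ell_I$ such that every Lipschitz $g$ satisfies*
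$$\sum_{k\in I}e^k\int_{K_k}|g-\ell_I(g)|^p\le C\int|\nabla g|^pf_I .$$

*Proof.* By Lemma 6(a) and (3), it is enough to bound $\sum_{k\in I}e^k|K_k|\,|\langle g\rangle_{K_k}-\ell_I(g)|^p$.

*The case $p>1$.* Let $\ell_I(g)=\mathbb Eg(X/4)$, and let $J\to\infty$ in Lemma 10. Apply Minkowski's inequality for sequences indexed by $k\in I$ with weights $e^k|K_k|$. By (3) and Lemma 11, the $p$th root of our sum is at most
$$C\Big(1+\sum_{j\ge0}\big((1+j)e^{-G_I(j)}\big)^{1/p}\Big)\Big(\int|\nabla g|^pf_I\Big)^{1/p}.$$
By (5), the series is at most $C\sum_j(1+j)^{-2}$.

*The case $p=1$.* If $q=0$, then $\beta=n-1$ and Lemma 6(c) applies to $f_I$. For $q\ge1$ we stop the chain early and use Lemma 6(c) on fibres.

Let $J=\lceil a_q'+\log n\rceil$. Since $G_I$ is $C$-Lipschitz, (5) holds on $[0,J]$. Let $\Pi$ be the orthogonal projection onto the span of the $q$ longest axes of $E$. By (1) we have $e^{-J}\le r_q(E)$, so $\Pi Z_J\in E$.

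For $0\le t\le1$ put $Y^t=(X-t\Pi Z_J+Z_J)/4$. Given $Z_J$, the point $X-t\Pi Z_J$ is uniform on a translate of $E$ inside $2E$. By Lemma 10, $Y^t$ therefore lies in $T_{k,J}$ and has density at most $C/|T_{k,J}|$. Integrating along $t$ gives
$$|\mathbb Eg(Y_J)-\mathbb Eg(Y^1)|\le Ce^{-J}\langle|\nabla g|\rangle_{T_{k,J}}.\tag{7}$$

The point $Y^1$ satisfies $\Pi Y^1=\Pi X/4$ and lies in
$$\Theta=\{y\in K_{k_0}:|y-\Pi y|\le r_q(A)\}.$$
The fibres of $\Pi$ in $\Theta$ are convex and have diameter at most $Ce^{-J}$. Almost every nonempty fibre has dimension $n-q\le\beta+1$, so Lemma 6(c) applies to $f_I$ on it. Let $\bar g(x)$ be the $f_I$-weighted mean of $g$ on the fibre over $x$, and let $\phi=e^J|g-\bar g\circ\Pi|\,\mathbf 1_\Theta$. By Fubini's theorem,
$$\int\phi f_I\le C\int|\nabla g|f_I .$$

Define $\ell_I(g)=\mathbb E\,\bar g(\Pi X/4)$, which does not depend on $k$. Then
$$|\mathbb Eg(Y^1)-\ell_I(g)|\le e^{-J}\,\mathbb E\phi(Y^1)\le Ce^{-J}\langle\phi\rangle_{T_{k,J}}.\tag{8}$$
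Add (7) and (8) to the bound of Lemma 10, and sum over $k$ with weights $e^k|K_k|$. Lemma 11, applied to $|\nabla g|$ and to $\phi$, finishes the proof as before. ∎

*Proof of Theorem 2.* Suppose that $\ell_I(g)=0$ for every block $I$. Proposition 13 and (3) give
$$\sum_{k\le k^*}e^k\int_{K_k}|g|^p\le C\int|\nabla g|^pf.\tag{9}$$
The term with $k=k^*+1$ is at most $e$ times the term with $k=k^*$.

For the remaining terms we use $|K_{k^*+2}|\le R^{-n}$. The body $K$ lies between concentric balls of radii $1/(2n)$ and $1/2$, so the Sobolev embedding $W^{1,1}(K)\subset L^{n/(n-1)}(K)$ has a constant depending only on $n$. Hölder's inequality and this embedding, applied to $|g|^p$, give
$$\sum_{k\ge k^*+2}e^k\int_{K_k}|g|^p\le CR\,|K_{k^*+2}|^{1/n}\Big(\int_K|g|^{\frac{pn}{n-1}}\Big)^{\frac{n-1}n}\le C\int_K(|g|^p+|\nabla g|^p).$$
The right side is at most $C\int|\nabla g|^pf$, by the term $k=0$ of (9) and because $f\ge1$. By (3), $\int|g|^pf\le C\int|\nabla g|^pf$. Lemma 12 bounds the number of constraints. ∎

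### 3.4 Lower bound for the number of bottlenecks

*Proof of Theorem 3.* Call an integer $m$ *admissible* if $\beta+p<m\le n$, or if $\kappa=1$ and $m=\beta+p$. Every admissible $m$ is at least $2$. Let $\theta,\rho\in(0,1)$, with $\theta$ small. Constants are independent of $\theta$ and $\rho$ unless marked $C_\theta$. We read $x_+^{-s}$ as $+\infty$ when $x\le0$, also for $s=0$.

*One cone.* Fix an admissible $m$ and let $N=m-\beta$. Set $t_0=1$, and define $t_k$ and $\mu_k$ for $k\ge1$ by
$$\begin{aligned}t_k^{N-p}&=\theta\, t_{k-1}^N,&\mu_k&=1&&\text{if }N>p,\\ (\log(1/t_k))^{1-p}&=\theta\, t_{k-1}^N,&\mu_k&=\tfrac14\log(1/t_k)&&\text{if }N=p.\end{aligned}$$
The $k$th *neck* is the interval $[2t_k,2t_ke^{2\mu_k}]$, and the point $2t_ke^{\mu_k}$ divides it into two halves. For small $\theta$ we have $\mu_k\ge1$, and the $k$th neck lies below $t_{k-1}/2$.

Let $J=J_m$ be the last index with $t_J\ge\rho$, and put
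$$h_m(t)=\min_{1\le k\le J}t_{k-1}^{-N}(t-t_k)_+^{-\beta}\qquad(0\le t\le1).$$
We take $\rho$ small enough that $J\ge2$. Then $h_m\ge1$ everywhere, $h_m=\infty$ on $[0,\rho]$, and $h_m\le\rho^{-n}$ on $[2t_J,1]$. On $[2t_k,t_{k-1}]$ the terms of index less than $k$ are infinite, so
$$t_{k-1}^{-N}t^{N-1}\le t^{m-1}h_m(t)\le2^\beta t_{k-1}^{-N}t^{N-1}.\tag{10}$$

For $2\le k\le J$, let $\psi_k$ rise from $0$ to $1$ across the upper half of neck $k$, equal $1$ between necks $k$ and $k-1$, and fall to $0$ across the lower half of neck $k-1$. Both transitions are linear in $\log t$, and $\psi_k$ vanishes elsewhere. The sets $\{\psi_k\neq0\}$ are disjoint subsets of $[2t_J,1]$, and $|\psi_k'|\le1/\rho$.

We have $\psi_k=1$ on $[t_{k-1}/2,t_{k-1}]$. By (10), a transition in neck $k$ has energy at most
$$Ct_{k-1}^{-N}\mu_k^{-p}\int_{\text{neck }k}t^{N-p-1}dt\le C\theta .$$
Hence
$$\int\psi_k^p\,t^{m-1}h_m\,dt\ge c,\qquad\int|\psi_k'|^p\,t^{m-1}h_m\,dt\le C\theta.\tag{11}$$

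To count the necks, let $s_k=\log(1/t_k)$. If $N>p$, then $s_k\le C_\theta(\frac N{N-p})^k$. If $N=p$, then $s_k=C_\theta\exp(\frac p{p-1}s_{k-1})$. In that case $\Lambda(s_k+1)\le\exp(\Lambda(s_{k-1}+1))$ for a large $\Lambda=\Lambda(\theta,p)$, so $\log^*s_k\le k+C_\theta$. Since $s_{J+1}>\log(1/\rho)$, summing over the admissible $m$ gives
$$\sum_m(J_m-1)\ge\mathcal N(1/\rho)-C_\theta.\tag{12}$$

*Nesting the cones.* On $[0,1]^n$ put
$$\omega_m=(\rho/4)^m,\qquad y_m=\max_{i<m}x_i/\omega_m,\qquad\zeta=\theta\rho^n\omega_n^p,\qquad M=\rho^{-n}/(\zeta\omega_n^n),$$
$$f_m(x)=M^m\min\{h_m(x_m),\ \zeta\,(y_m-x_m-\rho)_+^{-n}\},\qquad f=\min\{M^{n+1},\ \min_mf_m\},$$
where $m$ runs over the admissible integers. For $\beta>0$, the function $f^{-1/\beta}$ is a maximum of finitely many continuous convex functions. For $\beta=0$, the superlevel sets of $f$ are closed and convex. So $f\in\mathcal F_\beta$. Since $y_m\le1/\omega_n$, we have $f_m\ge M^{m-1}\rho^{-n}\ge1$. Thus the contrast of $f$ is at most $M^{n+1}$.

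Let $\Omega_m=\{y_m\le4,\ x_m\ge2t_{J_m}\}$, where $t_{J_m}$ comes from the sequence for $m$. On this set:

* We have $f_m\le M^m\rho^{-n}$. This is at most $M^{n+1}$, and at most $f_{m'}$ for every $m'>m$.
* For $m'<m$ we have $x_{m'}\le\rho$ and $y_{m'}\le\rho$, so $f_{m'}=\infty$.

Therefore $f=f_m$ on $\Omega_m$, and the sets $\Omega_m$ are disjoint.

Consider $g=\psi_k(x_m)\min\{1,(4-y_m)_+\}$, which vanishes outside $\Omega_m$. For $s\le4$, the slice $\{x_m=t,\ y_m\le s\}$ has volume $(s\omega_m)^{m-1}$. Inside $\Omega_m$ we use three facts:

* Where $y_m\le x_m$, we have $f=M^mh_m(x_m)$.
* Where $y_m\le2x_m$, we have $g=\psi_k(x_m)$ and $f\le M^mh_m(x_m)$.
* Where $y_m>2x_m$, we have $y_m-x_m-\rho\ge\rho$. So $f\le M^m\theta\omega_n^p$, while $|\nabla g|\le C/\omega_n$.

With (11), these give
$$\int g^pf\ge cM^m\omega_m^{m-1},\qquad\int|\nabla g|^pf\le C\theta M^m\omega_m^{m-1}.$$

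Fix $\theta$ so small that $\sqrt n\,\|\nabla g\|_p<\epsilon\|g\|_p$ for all these functions. We may assume that $R$ is large, since otherwise a constant $f$ suffices. Choose $\rho$ so that $M^{n+1}=R$. Then $\log(1/\rho)\ge c\log R$, so $\mathcal N(1/\rho)\ge\mathcal N(R)-C$. Now (12) completes the proof. ∎

## 4 Dependence on the dimension

### 4.1 A spectral gap past the isoperimetric limit

*Proof of Theorem 4.* By approximation we may take $g$ smooth with mean zero. Suppose the inequality fails. Lemma 8 then gives a segment, which we parametrize by arclength, and a weight $w=fl^{n-1}$ on it such that
$$\int gw=0,\qquad\int g^2w>\frac{D^2}{2(1-\eta)}\int(g')^2w .$$

Write $w=l^\eta u$, where $u=(l/V)^\beta$, $\beta=n-1-\eta$ and $V=f^{-1/\beta}$. Since $V$ is convex, the superlevel sets of $u$ are intervals. The nonempty ones contain a common maximizer of $u$, which we take as the origin.

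For $0<s<t$ we have $l(s)\ge(s/t)\,l(t)$. The Cauchy–Schwarz inequality therefore gives
$$(g(t)-g(0))^2\,l(t)^\eta\le\frac{t}{1-\eta}\int_0^t(g')^2l^\eta ,$$
and the same bound holds to the left of the origin. Integrate over a superlevel set of $u$, and then over the levels. The result is
$$\int(g-g(0))^2w\le\frac{D^2}{2(1-\eta)}\int(g')^2w .$$
Since $\int gw=0$, the left side is at least $\int g^2w$. This is a contradiction. ∎

### 4.2 Many bottlenecks in high dimension

*Proof of Theorem 5.* Let $n=2d$. If $c$ is small, a random choice gives $\xi_1,\dots,\xi_J\in\{\pm1\}^d$ with $\xi_k\cdot\xi_l\le d/2$ for $k\ne l$. The convex bodies
$$A_k=\{(x,y)\in[-1,1]^d\times\mathbb R^d:\ |y_i|\le3^{-k}(2+\xi_{k,i}x_i)\text{ for all }i\}$$
are nested. So $f=\sum_{k=1}^J3^{kd}\mathbf 1_{A_k}$ is quasi-concave on $A_1$, with contrast at most $e^{Jn}$ and $D\le2\sqrt n$.

The measure $\pi_f$ is the equal mixture of the uniform measures on the $A_k$. Under the $k$th of these, the coordinates $x_i$ are independent with means $\xi_{k,i}/6$. Thus $x\cdot(\xi_k-\xi_l)$ has mean at least $d/12$ for $l\neq k$. Let $\varphi_k=\min_{l\ne k}x\cdot(\xi_k-\xi_l)$. By Hoeffding's inequality, the $k$th measure gives $\{\varphi_k>1\}$ probability at least $1-Je^{-c_1n}$, where $c_1>0$ is absolute.

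The functions $g_k=\min\{1,(\varphi_k)_+\}$ are $2\sqrt d$-Lipschitz, and the sets $\{g_k\ne0\}$ are disjoint. Each $g_k$ is constant on every set $\{\varphi_l>1\}$. For small $c$ and large $n$ we get $\|g_k\|_1\ge1/(2J)$ and
$$\frac{D\,\|\nabla g_k\|_1}{\|g_k\|_1}\le8nJ^2e^{-c_1n}<e^{-cn}.\qquad∎$$

### 4.3 Discussion

Theorem 5 shows that, for quasi-concave functions, the $O(\log R)$ mixture bound is accurate up to a factor of order $n$ until $\log R$ is exponential in $n$. Theorems 2 and 3 describe what happens as $R$ grows further. We have not located the transition between these regimes. We also do not know whether the constant in Theorem 2 can be made polynomial in $n$ when $n-\beta$ is fixed. Theorem 4 settles this for $p=2$ and $n-\beta<2$.

## References

[BMNW] A. S. Bandeira, A. Maillard, R. Nickl and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.

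[Cal] E. Calderon. Functional inequalities on weighted Riemannian manifolds subject to curvature-dimension conditions. PhD thesis, Technion. arXiv:1905.08866.

[CDV] K. Chandrasekaran, A. Deshpande and S. Vempala. Sampling harmonic concave functions: the limit of convexity based isoperimetry. arXiv, June 2009.

[GLR] R. Ge, H. Lee and A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. arXiv:1710.02736.

[GMN] F. Gesztesy, K. A. Makarov and S. N. Naboko. The spectral shift operator. arXiv:math/9901112.

[HK] P. Hajłasz and P. Koskela. Sobolev met Poincaré. *Mem. Amer. Math. Soc.* 145, 2000.

[KLS] R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 1995.

[KLV] F. Koehler, H. Lee and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

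[LOT] J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61, 2014.

[Mil] E. Milman. Beyond traditional curvature-dimension I: new model spaces for isoperimetric and concentration inequalities in negative dimension. arXiv:1409.4109.

[PS] C. Pechstein and R. Scheichl. Weighted Poincaré inequalities. *IMA J. Numer. Anal.* 33, 2013.

[RS] C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. *J. London Math. Soc.* 33, 1958.

## 5 Appendix: proofs

*Proof of Lemma 7.* Let $S=(Q-P)^{1/2}$. The matrices
$$(P+zI)^{-1/2}(Q+zI)(P+zI)^{-1/2}\qquad\text{and}\qquad I+S(P+zI)^{-1}S$$
have the same eigenvalues. So it suffices to show, for each unit vector $v$, that $\log h(-z)\le\int_\Sigma dx/(x+z)$, where
$$h(x)=1+v^TS(P-xI)^{-1}Sv=1+\sum_j\frac{c_j}{x_j-x}.$$
Here $c_j>0$, and $x_1<x_2<\cdots$ are some of the eigenvalues of $P$.

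The function $h$ increases from $-\infty$ to $+\infty$ between consecutive poles, and from $-\infty$ to $1$ after the last pole. It therefore has one zero $y_j$ after each pole $x_j$ and before the next. Thus $h<0$ on the disjoint intervals $(x_j,y_j)$, and
$$h(x)=\prod_j\frac{y_j-x}{x_j-x}.$$

Let $x\notin\Sigma$. For $0\le t\le1$, the $i$th eigenvalue of $P+tS^2$ lies in $[\lambda_i(P),\lambda_i(Q)]$. Hence
$$\det\big(I+tS(P-xI)^{-1}S\big)=\frac{\det(P+tS^2-xI)}{\det(P-xI)}\ne0 .$$
The symmetric matrix on the left is the identity at $t=0$, so it is positive definite at $t=1$. In particular $h(x)>0$.

It follows that each interval $(x_j,y_j)$ lies in $\Sigma$, and
$$\log h(-z)=\sum_j\int_{x_j}^{y_j}\frac{dx}{x+z}\le\int_\Sigma\frac{dx}{x+z}.\qquad∎$$
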